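# A Tight Concurrency Threshold for the Asynchronous Louvain Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast shared-memory implementations of the Louvain method let threads move vertices without coordination. This gives up the convergence guarantee of the sequential method, in the expectation that random timing will break any oscillation. In this paper, we determine how many threads this expectation can bear, in a model where vertices are processed in random order and each move takes effect after a delay.

For the LambdaCC objective at a fixed rational resolution, on unweighted graphs with $n$ vertices, $m$ edges and maximum degree $\Delta\ge\log^2 n$, the answer is $\Theta(n/\Delta)$. Below this threshold, local moving converges after $O(m)$ expected moves. Above it, local moving can take $e^{\Omega(\Delta)}$ sweeps, starting from singletons. On dense graphs a constant number of threads therefore forces $e^{\Omega(n)}$ sweeps. If only neighbors of moved vertices are revisited, a constant number of threads forces $e^{\Omega(\Delta)}$ sweeps however large $n/\Delta$ is. Both lower bounds also hold for modularity. Finally, we show that requiring a small margin of gain restores convergence on every weighted graph, without locks.

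## 1 Introduction

The Louvain method [2] is a standard tool for community detection, and running it on large networks requires parallelism. Its main step moves one vertex at a time to the cluster that most improves an objective, such as modularity or the more general LambdaCC objective of Veldt et al. [13].

Shi, Dhulipala, Eisenstat, Łącki and Mirrokni [11] show that reproducing the sequential output is P-complete, and so they let vertices move concurrently. They find that asynchronous moves work much better than synchronous ones, which they attribute to symmetry breaking. Lacking a convergence guarantee, they cap the number of iterations.

Is the cap only a precaution? With $p$ threads and $n\gg p$ vertices in random order, each decision misses only about $p$ randomly chosen updates. One might expect such rare conflicts to cost a few extra sweeps over the vertices.

In this paper, we show that they can cost exponentially many, and we locate the point at which this begins. With unit vertex weights and $\Delta\ge\log^2n$, up to $cn/\Delta$ threads preserve the sequential bound on the number of moves within a factor of two (Theorem 1). With $Cn/\Delta$ threads, local moving can run for $e^{\Omega(\Delta)}$ sweeps (Theorem 2). Here $c$ and $C$ depend only on the resolution. The lower bound uses an unweighted graph, the singleton start, and a fresh random order in every sweep.

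Moreover, we show that two optimizations recommended in [11] can work against each other. Revisiting only the neighbors of moved vertices concentrates all threads on the unsettled part of the graph, which can turn polynomial convergence into exponential (Theorem 3). On the positive side, a one-line change to the move rule guarantees termination (Theorem 4). For modularity, each vertex $v$ is then left with a gain of only $O(d_v\,p/n)$, where $d_v$ is its degree.

**Further related work.** Lu et al. [5] show that two concurrent Louvain moves can lower modularity, and they introduce the minimum-label tie-breaking rule that we use. Their example, like Figure 1 of [11], concerns a single step. NetworKit [12] also moves vertices asynchronously. We know of no earlier worst-case bounds on the convergence time of asynchronous Louvain. Analyses of lock-free gradient descent [7] and parallel coordinate descent [3] bound the safe number of threads for convex objectives, and Pan et al. [8] analyze concurrent pivoting.

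The closest theoretical work is by Penna and Viennot [9]. They study potential games on networks in which each player revises its strategy with probability $\alpha$ in every round. They prove convergence bounds for $\alpha=O(1/\Delta)$ and exponential lower bounds for $\alpha=\Delta^{-a}$ with $a<1/3$, and they ask about the range $1/n\le\alpha\le n^{-1/3}$. Their upper bound does not give Theorem 1, since the LambdaCC penalty couples all pairs of vertices and sweeps sample without replacement. Our construction gives lower bounds in their model down to $\alpha=C/n$ (Theorem 5).

Herding and oscillation under stale information are known from load balancing [6] and from routing with infinitesimal agents [4]. We show that an oscillation caused by a constant number of missed updates can keep a linear number of vertices misplaced. Our upper bounds compare perceived gains with true gains, as Ackermann et al. [1] do for congestion games. They also use a minimum gain, together with damping.

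## 2 Preliminaries

Let $G=(V,E,w)$ have vertex weights $k_v\ge0$, and let $\lambda>0$ be the resolution. For $u\ne v$, put $w'_{uv}=w_{uv}-\lambda k_uk_v$, where $w_{uv}=0$ for non-edges. A clustering is a labeling $x$ of $V$. Its objective, which is half of that in [11], is
$$F(x)=\sum_{\{u,v\}}w'_{uv}\,\mathbf 1[x_u=x_v].$$

On unweighted graphs we consider two cases. The *unit-weight* objective has $k_v=1$ and $\lambda\in(0,1)$. The *modularity* objective has $k_v=d_v$ and $\lambda=\gamma/(2m)$, and modularity is then $F/m$ up to an additive constant. In both cases $F\le m$, and $F=0$ on singletons.

The *score* of label $\ell$ for $v$ is $S_v(\ell)=\sum_{u\ne v:\,x_u=\ell}w'_{uv}$. The candidates for $v$ are its own label, its neighbors' labels, and a new cluster, which has score $0$. No other label has positive score. The *gain* $g_v$ is the best candidate score minus $S_v(x_v)$. The *target* of $v$ is the best candidate, with ties going to the smallest label and the new cluster coming last. Each new cluster gets a label never used before. A labeling is a *local optimum* if all gains are zero.

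We use standard Chernoff and Azuma bounds, including $\Pr[X\ge R]\le2^{-R}$ for binomial $X$ and $R\ge6\,\mathbb EX$. We also use that a binomial variable $X$ satisfies
$$\max_j\Pr[X=j]\le(\operatorname{Var}X)^{-1/2}.\tag{1}$$
This follows by Fourier inversion from $|\mathbb Ee^{i\theta X}|\le\exp(-2\theta^2\operatorname{Var}X/\pi^2)$ on $[-\pi,\pi]$.

## 3 Algorithm and Optimizations

### 3.1 Sequential Louvain Method

A sequential sweep visits the vertices in random order and moves each vertex with positive gain to its target. Sweeps repeat until nothing moves, after which the graph is compressed and the method recurses. We study one such local moving phase.

For the unit-weight objective with $\lambda=a/b$, each move raises $F$ by at least $1/b$. There are thus at most $bm$ moves from singletons. For modularity with fixed rational $\gamma$, the same argument gives $O(m^2)$ moves.

### 3.2 Parallel Louvain Method and Optimizations

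Algorithm 1 models the asynchronous Best-Moves subroutine of [11], without its iteration cap. Unless stated otherwise, $V'=V$ in every sweep, the margins $\tau_v$ are zero, and $x$ starts as the singleton labeling by vertex IDs.

```
Algorithm 1: Best-Moves(G, k, x, p)
1  V' ← V
2  repeat
3      δ ← p / |V'|
4      parfor v ∈ V' do
5          draw t_v independently and uniformly from [0,1]
6          at time t_v:      read x; compute the gain g_v and target ℓ_v
7          at time t_v + δ:  if g_v > τ_v then x_v ← ℓ_v
8      update V'
9  until no vertex moved or V' is empty
```

A read at time $t$ sees exactly the writes made before $t$. All writes finish before the next sweep begins. On average about $\delta|V'|=p$ operations are in progress, so we call $p$ the number of threads.

Setting $\delta=0$ gives the sequential method, and $\delta=1$ gives the synchronous setting of [11]. The model idealizes real executions, since reads are consistent and all operations take the same time.

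#### 3.2.1 Optimization: Few Threads vs Many Threads

Our first two results determine the safe number of threads up to a constant factor.

**Theorem 1.** *Fix a rational $\lambda=a/b\in(0,1)$. There is $c>0$ such that the following holds for the unit-weight objective. Let $G$ be unweighted with maximum degree at most $\Delta$, where $\log^2n\le\Delta\le n$. If $p\le cn/\Delta$, then Algorithm 1 stops at a local optimum after at most $2bm$ moves in expectation.*

**Theorem 2.** *Fix the unit-weight objective with any $\lambda\in(0,1)$, or modularity with any $\gamma>0$. There are $C,c>0$ such that for all $n>\Delta\ge C$, some unweighted $n$-vertex graph $G_{n,\Delta}$ of maximum degree at most $\Delta$ has the following property. If $Cn/\Delta\le p\le n/8$, then with probability at least $0.99$, none of the first $e^{c\Delta}$ sweeps ends at a local optimum.*

The main difficulty in Theorem 1 is that a sweep samples without replacement. Late in a sweep, the labeling depends on which vertices are still unread, and those vertices could be drawn to the same clusters. We handle this in Appendix B by comparing runs in which one or two vertices are skipped.

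The graph in Theorem 2 is built from pairs of cliques that share a periphery. Each peripheral vertex slightly prefers one clique, and a local optimum sorts the periphery by preference. Concurrent moves keep overshooting the balance between the two clusters. Once the imbalance exceeds a constant, every peripheral vertex picks the lighter cluster regardless of its preference. This produces misplaced vertices, whose moves in turn sustain the imbalance. The proof is in Appendix C.

#### 3.2.2 Optimization: All Vertices vs Neighbors of Vertices

Shi et al. recommend that Line 8 set $V'$ to the neighbors of the vertices that moved. This saves work in each sweep, but it raises $\delta$ as $V'$ shrinks.

**Theorem 3.** *Suppose Line 8 sets $V'$ to the neighbors of moved vertices. On $G_{n,\Delta}$, for any $C\le p\le c\Delta$, Algorithm 1 runs for at least $e^{c\Delta}$ sweeps with probability at least $0.99$.*

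For instance, take unit weights, rational $\lambda$, $p=C$, and $\Delta=\lfloor\varepsilon n\rfloor$ for a small constant $\varepsilon$. By Theorem 1, sweeping all vertices converges in $O(n^2)$ expected sweeps. With the optimization, the same graph and the same number of threads take $e^{\Omega(n)}$ sweeps.

#### 3.2.3 Optimization: Gain Margins

We can restore convergence by ignoring gains that concurrent moves might cancel. Let
$$W_v=\sum_{u\ne v}|w_{uv}|+\lambda k_v\sum_uk_u.$$
These values can be computed once, in linear work.

**Theorem 4.** *Take any edge weights, any vertex weights, any starting labeling $x_0$ and any $p>0$, and set $\tau_v=8\delta W_v$. Then no sweep decreases the objective in expectation, and*
$$\mathbb E\sum_{\text{moves}}W_v\le\frac{\max F-F(x_0)}{4\delta},$$
*where each move contributes the value $W_v$ of the vertex that moves. In particular, Algorithm 1 stops almost surely, with $g_v\le\tau_v$ for every $v$.*

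For modularity on an unweighted graph, $W_v=(1+\gamma)d_v$. From singletons there are then at most $mn/(4p)$ expected moves. The remaining gains of all vertices sum to at most $16(1+\gamma)p/n$ in units of modularity. On the friendster graph of [11], with 96 threads and $\gamma=1$, the margin is about $2.3\cdot10^{-5}\,d_v$.

We prove Theorem 4 in Appendix A. Appendix C shows that the factor 8 cannot be replaced by an arbitrarily small constant.

## 4 Comparison to Independent Activation

The mechanism behind Theorem 2 also applies in the model of Penna and Viennot [9]. There, each player is active independently with probability $\alpha$ in each round, and the active players respond simultaneously.

**Theorem 5.** *There is $C>0$ such that for every even $N$, there is an $N$-player game with the following properties. It is a sum of two-player potential games with two strategies and bounded payoffs, and every improving move gains at least $1/2$. For $C/N\le\alpha\le1/100$, the expected time to reach an equilibrium from a suitable start is $e^{\Omega(1/\alpha)}$.*

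For general games of this kind, convergence is therefore superpolynomial throughout their open range, apart from a constant factor at its lower end. Our game is an anti-coordination game, and we make no claim about pure coordination games. The proof is in Appendix D.

## 5 Conclusion

We have shown that random timing does not make asynchronous local moving converge in polynomial time. For unit weights and $\Delta\ge\log^2n$, the threshold is $\Theta(n/\Delta)$ threads. Restricting sweeps to neighbors of moved vertices can make a constant number of threads too many. A margin proportional to the concurrency restores convergence.

Our constants are large and unoptimized, so the lower bounds do not predict failure at a particular machine size. They also concern convergence rather than the quality of a capped run. It remains open whether $e^{\Omega(n)}$ sweeps can be forced near the threshold on bounded-degree graphs, and how many threads are safe for modularity without margins.

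## A Collisions and Gain Margins

Fix one sweep and its starting labeling. Let $\Gamma$ be the sum of the gains, as read on Line 6, of the vertices that move. Let $q_v$ be the probability that $v$ moves. Two vertices *collide* if both move and $|t_u-t_v|\le\delta$. For a moving vertex $v$, let $\xi_v$ be the indicator vector of its new label minus that of its old label.

**Lemma 6.** *Almost surely, the sweep changes $F$ by*
$$\Gamma+\sum_{\{u,v\}\text{ collide}}w'_{uv}\langle\xi_u,\xi_v\rangle.$$

*Proof.* The write of $v$ changes $F$ by $\sum_{u\ne v}w'_{uv}\langle\mathbf e_{x_u},\xi_v\rangle$, where $\mathbf e_\ell$ is the indicator vector of label $\ell$. The gain read by $v$ is the same expression evaluated at time $t_v$. The difference comes from the moving vertices $u$ with $t_v-\delta\le t_u<t_v$. Summing over $v$ counts each colliding pair once. ∎

For $U\subseteq V$, let $x^U(t)$ be the labeling at time $t$ when the vertices of $U$ are skipped and all other read times are kept. We abbreviate $x^{\{u,v\}}$ to $x^{uv}$ and $x^{\{v\}}$ to $x^v$. A vertex *wants to move* if its gain exceeds its margin. For $v\in U$, let $a_v^U$ be the measure of the times in $[0,1]$ at which $v$ wants to move in $x^U$.

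We repeatedly use the following observation. For $u\notin U$, the runs $x^U$ and $x^{U\cup\{u\}}$ agree up to time $t_u+\delta$. They agree throughout if $u$ does not want to move at time $t_u$. In particular, $q_v=\mathbb Ea_v^v$.

**Lemma 7.** $\Pr[u,v\text{ collide}]\le2\delta(q_u+q_v)$.

*Proof.* Condition on all other read times, which determine $x^{uv}$. If $u$ and $v$ collide, both read before either writes. Then $u$ wants to move in $x^{uv}(t_u)$ and $|t_u-t_v|\le\delta$, which has probability at most $2\delta a_u^{uv}$.

If neither vertex moves, the true run equals $x^{uv}$, and $u$ does not want to move in $x^{uv}(t_u)$. Hence at least one of them moves with probability at least $a_u^{uv}$. Taking expectations proves the lemma. ∎

*Proof of Theorem 4.* We have $|\langle\xi_u,\xi_v\rangle|\le2$ and $\sum_u|w'_{uv}|\le W_v$. By Lemmas 6 and 7, the expected change in $F$ is at least
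$$\mathbb E\Gamma-4\delta\sum_vq_vW_v\ \ge\ 4\delta\sum_vq_vW_v,$$
because each moving vertex contributes more than $8\delta W_v$ to $\Gamma$. Summing over sweeps gives the stated bound.

A vertex with $W_v=0$ never moves, so the number of moves is almost surely finite. In the last sweep, every vertex reads the final labeling and does not move. ∎

## B Convergence with Few Threads

We prove Theorem 1. Consider a sweep that does not start at a local optimum, and let $M=\sum_vq_v$. Some vertex must move, so $1\le M\le b\,\mathbb E\Gamma$.

In Lemma 6, a colliding adjacent pair loses at most $2$. A colliding non-adjacent pair loses at most $\lambda$ for having the same old label, plus $\lambda$ for having the same target. We bound these three losses separately.

**Adjacent pairs.** By Lemma 7, the expected loss is at most $4\delta\Delta M$.

**Pairs with the same old label.** Such a pair shares a cluster at the start of the sweep. By Lemma 7, the clusters of size at most $8\Delta/\lambda$ contribute an expected loss of at most $16\delta\Delta M$.

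A cluster of size $z>8\Delta/\lambda$ contributes at most $\lambda\delta z^2$ in expectation. Each of its first $\lceil z/2\rceil$ readers sees at least $3z/8$ other members. Its score is therefore at most $\Delta-3\lambda z/8\le-\lambda z/4$, and its gain is at least $\lambda z/4$. These readers contribute at least $\lambda z^2/8$ to $\Gamma$. The large clusters thus lose at most $8\delta\,\mathbb E\Gamma$ in total.

**Pairs with the same target.** The common target is an existing label in both reads, since new labels are distinct. For $U\ni v$, let $\Psi^U_{uv}(t)$ be the measure of the times $s\in[0,1]$ such that

- $|s-t|\le\delta$, and
- $u$ in $x^U(s)$ and $v$ in $x^U(t)$ want to move to the same existing label.

Put $I_{uv}=\int_0^1\Psi^{uv}_{uv}(t)\,dt$, which is symmetric in $u$ and $v$. The pair collides with a common target with probability $\mathbb EI_{uv}$. The expected number of such pairs is therefore at most $T_1+T_2$, where, summing over ordered pairs,
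$$T_1=\sum_{(u,v)}\mathbb E\big[\mathbf 1[a_u^{uv}\le\tfrac12]\,I_{uv}\big],\qquad T_2=\sum_{(u,v)}\mathbb E\big[\mathbf 1[a_v^{uv}>\tfrac12]\,I_{uv}\big].$$

For $R\subseteq V$, let $\deg(R)$ be the largest number of neighbors that any vertex has in $R$. A vertex that wants to join a cluster $Z$ has a nonnegative score there, and so has at least $\lambda|Z|$ neighbors in $Z$. Counting edges between $Z$ and $R$, at most $\deg(R)/\lambda$ vertices of $R$ want to join $Z$. Hence
$$\sum_{u\in R\setminus\{v\}}\Psi^v_{uv}(t)\le\frac{2\delta}{\lambda}\deg(R)\,\mathbf 1[v\text{ wants to move in }x^v(t)].\tag{2}$$

For $T_1$, condition on the read times other than $t_u$ and $t_v$. If $a_u^{uv}\le1/2$, then $x^v=x^{uv}$ with probability at least $1/2$ over $t_u$. By (2) with $R=V$,
$$T_1\le2\sum_{(u,v)}\mathbb E\int_0^1\Psi^v_{uv}(t)\,dt\le\frac{4\delta\Delta}{\lambda}M.$$

For $T_2$, let $r(t)=\max\{1-t,\delta\}$ and $R_t=\{u:t_u>1-r(t)\}$. The event $u\in R_t$ has probability $r(t)$ and is independent of $x^{uv}$. On this event, $x^v$ and $x^{uv}$ agree up to time $\min\{t+\delta,1\}$, so $\Psi^v_{uv}(t)=\Psi^{uv}_{uv}(t)$. If in addition $t\ge3/4$ and $a_v^{uv}>1/2$, then $4a_v^v>1$.

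We insert the factor $\mathbf 1[u\in R_t]/r(t)$ and apply (2) with $R=R_t$. Using $r(t)\ge1/4$ for $t<3/4$, we obtain
$$T_2\le\frac{2\delta}{\lambda}\left(4\Delta M+4\int_{3/4}^1\frac{\sum_v\mathbb E[a_v^v\deg(R_t)]}{r(t)}\,dt\right).$$

For each $t$, we have $\deg(R_t)\le6\Delta r(t)+5\log_2n$ except with probability $n^{-4}$. Since $M\ge1$, the numerator is at most $(6\Delta r(t)+6\log_2n)M$. Also $\int_0^1dt/r(t)=\ln(e/\delta)$.

**Total loss.** Combining the three cases, the expected loss is at most
$$O\big(\delta\Delta+\delta\ln(e/\delta)\log n\big)\,M+8\delta\,\mathbb E\Gamma.$$
The function $\delta\ln(e/\delta)$ is increasing on $(0,1]$. As $\delta\le c/\Delta$ and $\log^2n\le\Delta\le n$, the coefficient of $M$ is $O(c\ln(e/c))$.

For small enough $c$, the expected loss is thus at most $\mathbb E\Gamma/2$. The sweep then raises $F$ by at least $M/(2b)$ in expectation. Summing over sweeps and using $F\le m$ proves the theorem. ∎

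## C Exponential Running Time with Many Threads

We prove Theorems 2 and 3. Throughout, $N$ is sufficiently large, and constants depend only on $\lambda$ or $\gamma$.

### C.1 Construction

For unit weights, set $K=2^{12}$ and $\rho=\mu_0=\lambda$. For modularity, set $K=\max\{2^{12},\lceil5\gamma\rceil\}$, $\rho=1/2$ and $\mu_0=\gamma/(4K)$. In both cases, let
$$\beta=\Big\lceil\frac2{1-\rho}\Big\rceil,\qquad\zeta=1+\frac2{\mu_0},\qquad H=\big\lceil(6400(\zeta+1))^2\big\rceil.$$
Let $N$ be a multiple of $32H$, and let $s=2^{14}(\beta+1)N$.

A *module* consists of two cliques $A,B$ of size $s$ and an independent set $P=P^+\cup P^-$ of *peripheral* vertices, with $|P^+|=|P^-|=N/2$. Each clique has one *seed*, one *marker* and $s-2$ *ordinary* vertices. Every vertex of $P$ is adjacent to the seeds and ordinary vertices of $A$ and $B$.

A *gadget* consists of two modules and the following additional edges:

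- all edges between the two peripheries;
- edges from the marker of each $A$-clique to the sets $P^+$ of both modules;
- edges from the marker of each $B$-clique to the sets $P^-$ of both modules.

Every clique vertex has degree $s-1+N$, and every peripheral vertex has degree $2s+N$.

The graph $G_{n,\Delta}$ consists of $K$ disjoint gadgets together with isolated vertices. We take $N$ as large as possible subject to $K(4s+2N)\le\Delta$, so $N=\Theta(\Delta)$. The seeds receive the smallest IDs, and we write $A$ and $B$ also for the labels of their seeds.

Let $\mu$ be the value of $\lambda k_uk_v$ for two peripheral vertices. No other pair has a larger value. We have $\mu_0\le\mu\le\rho$. For modularity, this follows from $4Ks^2\le2m\le14Ks^2$.

### C.2 Anchored Labelings

A gadget is *anchored* if each clique vertex has the label of its seed and each peripheral vertex has one of the two labels of its module.

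In an anchored gadget, these permitted labels have score at least $(1-\rho)(s-1)-N-1$. Every other candidate has score at most $N+1$, which is smaller. An anchored gadget therefore stays anchored throughout all later sweeps.

Fix a module of an anchored gadget. For $v\in P^\pm$, put $\sigma_v=\pm1$. Put $z_v=1$ if $v$ has label $A$, and $z_v=-1$ otherwise. With $D=\sum_{v\in P}z_v$, we have
$$S_v(A)-S_v(B)=\sigma_v-\mu(D-z_v).\tag{3}$$
Call $v$ *misplaced* if $z_v\ne\sigma_v$. Equation (3) has two consequences.

- **(P1)** If $D\le0$, every misplaced vertex of $P^+$ has gain at least $1-\rho$. If $D\ge0$, the same holds for $P^-$.
- **(P2)** If $D>\zeta$, every vertex of $P$ prefers $B$ by at least $1$. If $D<-\zeta$, every vertex of $P$ prefers $A$ by at least $1$.

A gadget is *mixed* if it is anchored and, in both modules, each of $P^+$ and $P^-$ contains at least $N/128$ misplaced vertices. By (P1), a labeling with a mixed gadget is not a local optimum.

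### C.3 A Mixed Gadget Stays Mixed

**Lemma 8.** *Suppose a gadget is mixed at the start of a sweep, $V'$ contains its peripheral vertices, and $H/N\le\delta\le1/8$. Then it is mixed at the end of the sweep with probability $1-e^{-\Omega(N)}$.*

*Proof.* Fix a module, and let $D(t)$ be the value of $D$ at time $t$. Partition $[0,15/16]$ into the sets $J^+$, $J^-$ and $J^0$ on which $D>\zeta$, $D<-\zeta$ and $|D|\le\zeta$, respectively.

Also divide $[0,15/16]$ into windows of length $h=H/N$. For a window $(t,t+h]$, condition on the reads up to time $t$. Since $h\le\delta$, these determine $D$ throughout the window. The unread vertices have independent uniform read times in $(t,1]$.

Consider the four sets $P^+$, $P^-$ and their initially misplaced subsets. Call the window *regular* if each such set $Q$ has at least $0.99|Q|(1-t)$ unread vertices at time $t$. By Chernoff bounds, all windows are regular with probability $1-e^{-\Omega(N)}$.

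*Step 1: the imbalance is rarely small.* Fix a regular window and $0<y\le h$. The difference $D(t+\delta+y)-D(t+\delta)$ is a sum of independent contributions, one from each unread vertex.

Either $D\le0$ or $D\ge0$ holds on at least half of $(t,t+y)$. By (P1), in one of the two misplaced sets, every unread vertex contributes the same amount, $2$ or $-2$, with a common probability $\pi$ satisfying
$$\frac{y}{2(1-t)}\le\pi\le16h\le\frac12.$$
The number that do so is binomial with variance at least $Ny/600$. Given all other contributions, at most $\zeta+1$ values of this number yield $|D(t+\delta+y)|\le\zeta$. By (1), that event has probability at most $(\zeta+1)\sqrt{600/(Ny)}$.

Integrating over $y$, the expected time with $|D|\le\zeta$ in the window shifted by $\delta$ is at most
$$50(\zeta+1)h/\sqrt H\le h/128.$$
This time lies in $[0,h]$ and is determined by the reads up to $t+h$. We apply Azuma's inequality over the at most $1/h$ windows, counting irregular windows as zero. With probability $1-e^{-\Omega(N)}$,
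$$|J^0|\le\delta+\tfrac1{64}\le\tfrac9{64}.\tag{4}$$

*Step 2: reads are spread evenly.* Fix $Q\in\{P^+,P^-\}$. Let $J$ be $J^+$ or $J^-$, intersected with $[0,3/4]$ or $[0,15/16]$. We claim that with probability $1-e^{-\Omega(N)}$,
$$|\{v\in Q:t_v\in J\}|\ge\tfrac N2\big(|J|-\tfrac1{64}\big).\tag{5}$$

Given the past, the number $X_I$ of such reads in a window $I$ is binomial with some mean $\nu_I\le8Nh$. In a regular window, $\nu_I\ge0.99\frac N2|J\cap I|$. For $\eta>0$, the conditional expectation of $e^{\eta(\nu_I-X_I)}$ is at most $e^{\eta^2\nu_I/2}$. Hence
$$\Pr\Big[\sum_I(\nu_I-X_I)\ge\tfrac N{400}\Big]\le e^{4\eta^2N-\eta N/400}.$$
Taking $\eta=1/3200$ proves (5).

*Step 3: both signs occur.* Assume (4) and all eight instances of (5), and suppose $|J^+|<1/32$. Then $|J^-\cap[0,3/4]|\ge37/64$. By (5) and (P2), at least $36N/64$ vertices choose $A$ in reads made by time $3/4$. They all have label $A$ after time $7/8$, so $D\ge N/8>\zeta$ on $(7/8,15/16]$. This gives $|J^+|\ge1/16$, a contradiction.

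Thus $|J^+|\ge1/32$. By (5) and (P2), at least $N/128$ vertices of $P^+$ end the sweep with label $B$. The same argument applies to $P^-$ and to the other module. ∎

### C.4 The First Sweep

**Lemma 9.** *If $\delta\le1/8$, then after the first sweep from singletons, each gadget is mixed with probability at least $2^{-9}$, independently of the others.*

*Proof.* Labels never cross between components, which gives independence. Call the $2N$ peripheral vertices and four markers of the gadget *exceptional*. Consider the following events.

- **(a)** For each clique, restrict the read order to its ordinary vertices and the exceptional vertices. Every nonempty prefix, with $j$ ordinary and $e$ exceptional vertices, has $j>\beta e$.
- **(b)** All four seeds and all four markers read after time $1/2$.
- **(c)** Let $Q$ be either periphery or the set of ordinary vertices of any clique. Every interval $I\subseteq[0,1]$ contains $|Q||I|\pm N^{2/3}$ reads from $Q$.

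The ballot theorem [10] concerns a uniformly random order of $j_0$ ordinary and $e_0$ exceptional items, where $j_0\ge\beta e_0$ and $\beta$ is a positive integer. It states that the condition in (a) holds with probability $(j_0-\beta e_0)/(j_0+e_0)$. So (a) fails with probability at most $4(\beta+1)(2N+4)/s\le2^{-10}$. Event (b) has probability $2^{-8}$, and (c) has probability $1-o(1)$. Assume all three.

*The gadget becomes anchored.* We show by induction on the read order that seeds stay and that every other vertex moves to a permitted label.

Let $v$ be a reader that is not a seed. By induction, it is still alone in its cluster. Let $X$ be its clique or, if $v$ is peripheral, either clique of its module. Let $\omega\ge1-\rho$ be the rescaled weight $w'$ between $v$ and the seed of $X$. No rescaled weight at $v$ exceeds $\omega$.

Suppose $v$ sees the writes of $j$ ordinary vertices of $X$ and of $e$ exceptional vertices. Then:

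- label $X$ has score at least $\omega(1+j)-e$;
- a singleton that is not a seed has score at most $\omega$;
- a seed label not permitted for $v$ has score at most $e$, since all neighbors of $v$ with that label are exceptional.

By (a), either $\omega j>2e$ or $j=e=0$. In the first case, $X$ strictly beats every candidate that is not permitted. In the second case, it can tie only with singletons among those candidates, and it wins by having the smaller label. So $v$ moves to a permitted label, with gain at least $\omega$.

A seed sees $j\ge2$ ordinary vertices of its clique, by (b) and (c). Its score is at least $\omega j-e>\max\{\omega,e\}$, so it stays. This completes the induction.

*The gadget becomes mixed.* Fix a module, and call $v\in P$ *early* if $t_v\le1/2$. By (b), an early vertex sees no marker with label $A$ or $B$. Therefore
$$S_v(A)-S_v(B)=\omega(j_A-j_B)-\mu D,\tag{6}$$
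where $j_A$ and $j_B$ count the visible writes of ordinary vertices, and $D$ is the number of vertices of $P$ seen with label $A$ minus the number seen with label $B$. By (c), $|j_A-j_B|=o(N)$.

The last early vertex to choose $A$, if there is one, thus sees $D\le o(N)$. It misses at most $N/8+o(N)$ earlier choices. Hence, among the $N/2\pm o(N)$ early vertices, those choosing $A$ outnumber those choosing $B$ by at most $N/8+o(N)$. The reverse bound also holds, so each label is chosen by at least $N/6$ early vertices.

Now condition on the read times outside $P$ and on the unordered set of read times of $P$. This determines (a)–(c). Since (6) does not depend on which vertex is reading, it also determines the label chosen at each early time.

The assignment of times to the vertices of $P$ is still uniform. The number of early vertices of $P^+$ choosing $B$ is therefore hypergeometric with mean at least $N/12$, and it is at least $N/128$ with probability $1-o(1)$. The same holds for $P^-$ and for the other module.

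The gadget is thus mixed with probability at least $2^{-8}-2^{-10}-o(1)\ge2^{-9}$. ∎

### C.5 Completing the Proofs

*Proof of Theorem 2.* Here $C/\Delta\le\delta\le1/8$. Since $N=\Theta(\Delta)$, a large enough $C$ makes $N$ large and $\delta\ge H/N$.

By Lemma 9, some gadget is mixed after the first sweep, except with probability $(1-2^{-9})^K\le e^{-8}$. By Lemma 8 and a union bound, for small $c$ it stays mixed for $e^{c\Delta}$ sweeps with probability at least $0.999$. ∎

*Proof of Theorem 3.* The first sweep has $\delta=p/n\le1/8$, so Lemma 9 applies as before. All peripheral vertices of the resulting mixed gadget have moved. Since its two peripheries are completely joined, both lie in the next set $V'$.

Suppose a sweep starts with the gadget mixed and both peripheries in $V'$. Some vertex of each periphery moves, since otherwise $D$ would be constant and (P1) would force a move. Both peripheries therefore lie in the next $V'$ as well.

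After the first sweep, $V'$ contains no isolated vertices. Thus $2N\le|V'|\le\Delta$ for as long as the gadget stays mixed, and
$$\frac HN\le\frac C\Delta\le\delta\le\frac{c\Delta}{2N}\le\frac18$$
for large $C$ and small $c$. Lemma 8 and a union bound complete the proof. ∎

**Small margins do not suffice.** Every move that these proofs require has gain at least $1-\rho$, and all peripheral vertices have the same value $W_v$. Take modularity, $p=Cn/\Delta$, and margins $\tau_v=\kappa\delta W_v$. Then $\tau_v\le\kappa C(1+\gamma)$, which is below $1-\rho$ for a small constant $\kappa>0$. Theorem 2 continues to hold with these margins.

## D Independent Activation

We prove Theorem 5. Let half of the $N$ players have $\sigma_v=1$ and half have $\sigma_v=-1$. Player $v$ picks $z_v\in\{-1,1\}$ and receives
$$\tfrac12\sigma_vz_v-\tfrac14\sum_{u\ne v}z_uz_v.$$
Charging each linear term to one incident pair writes this as a sum of two-player potential games. Payoff differences are given by (3) with $\mu=1/2$. They are odd multiples of $1/2$, and (P1) and (P2) hold with $\rho=1/2$ and $\zeta=5$.

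Let $Y^+$ and $Y^-$ count the misplaced players of each type, and let $Y=Y^++Y^-$. Then $D=2(Y^--Y^+)$, so (P1) implies that every equilibrium has $Y=0$. We start with all $z_v=1$, where $Y=N/2$.

If $|D|>5$, all active players pick the same side, and $Y$ changes by $\alpha(N/2-Y)$ in expectation. Otherwise, its expected change is at least $-\alpha Y$.

Suppose $N/10\le Y\le N/5$. If $|D|\le5$, both $Y^+$ and $Y^-$ are at least $N/21$. By (P1) and (1), the next round then starts with $|D|>5$ with probability at least $0.9$, for large $C$. Moreover, the expected value of $Y$ after one round is at most $0.21N$. Whatever the value of $D$, the change $\chi$ in $Y$ over two rounds therefore satisfies
$$\mathbb E\chi\ge\alpha N(0.45-0.2-0.21)=0.04\,\alpha N.$$

From any state, $|\chi|$ is at most the number of activations, which is binomial with mean $2\alpha N$. Hence $\mathbb Ee^{|\chi|/(\alpha N)}\le e^4$. Put $\eta=c/(\alpha N)$ for a small absolute constant $c$. Using $e^y\le1+y+y^2e^{|y|}$, whenever $N/10\le Y\le N/5$ we get
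$$\mathbb Ee^{-\eta\chi}\le1-0.04c+O(c^2)\le1.$$

Stop the process at the first even round with $Y<N/10$. The expectation of $e^{-\eta Y}$ can increase only from states with $Y>N/5$, and then by at most $e^4e^{-\eta N/5}$ per two rounds. By Markov's inequality, the process stops within $2t$ rounds with probability at most
$$(1+e^4t)\,e^{-\eta N/10}=(1+e^4t)\,e^{-c/(10\alpha)}.$$
Equilibria are absorbing and have $Y=0$, so the theorem follows. ∎
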